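# Error control for adaptive weights in Fisher-type meta-analysis of independent studies

Claude

*Autonomous unpublished manuscript*

**Summary.** The adaptively weighted (AW) Fisher's method reports, with each discovered gene, the studies that appear to carry its signal. Its weights are consistent for a single gene as the sample sizes grow. We ask whether they can be trusted on a list selected from $G$ genes in $K$ independent studies. In the worst case they cannot: at any nominal false discovery rate, the expected fraction of listed genes that give weight one to a null study can approach $1-2^{1-K}$. We prove that a thresholded version controls this fraction in finite samples. No condition on the alternatives is needed, and genes may be positively dependent, or arbitrarily dependent after a logarithmic correction. For fixed $K$ and $\log\log G=o(n)$, where $n$ is the average sample size, the thresholded method is asymptotically Bahadur optimal. In a sparse normal model it recovers the study patterns at the first-order sample size that any method needs merely to detect the genes. Finally, for independent p-values with nonincreasing densities, we determine the exact factor by which Fisher's p-value must be inflated, at small significance levels, to obtain reliable weights that include every strongly significant study. It is given by an ordered Bell polynomial.

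**Key words:** adaptive weights; asymptotic Bahadur optimality; combining p-values; false discovery rate; meta-analysis; selective inference.

## 1. Introduction

Combining p-values is a standard way to pool independent studies whose effects need not agree. Fisher's method has the largest exact slope among monotone combination rules (Littell and Folks, 1971, 1973), but it does not say which studies are responsible for a finding. The AW-Fisher's method of Li and Tseng (2011) supplies this information by assigning weight one to the subset of studies with the smallest Fisher p-value.

Fang, Tang, Huo, Tseng and Park (2019) showed that these weights are consistent and that the test is asymptotically Bahadur optimal (ABO); see also Fang, Chang and Tseng (2022). Huo et al. (2020) proposed an index of the variability of the weights. In applications, however, the weights are read after selection. In the three-tissue mouse example of Fang et al. (2019), genes are listed at a false discovery rate (FDR) of 1% and then sorted into categories by their weights. The 1% concerns genes that are null in all three tissues. Neither this number nor a limit theorem for one fixed gene bounds the errors in the categories.

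Several methods give inference on individual studies after selection.

- Benjamini and Bogomolov (2014) test within each of $R$ selected genes at a level proportional to $R/G$. Each study must then pass a genome-wide threshold by itself. The p-filter (Barber and Ramdas, 2017) has a similar requirement.
- The conditional tests of Heller et al. (2018, 2019) avoid that requirement. They may name no study for a selected gene, and such a gene counts as correct in their error rate.
- Replicability methods control the FDR for the claim that at least a given number of studies are non-null (Benjamini and Heller, 2008; Bogomolov and Heller, 2018; Wang et al., 2022; Bogomolov, 2023).
- Empirical Bayes methods estimate whole patterns under a fitted mixture model (Heller and Yekutieli, 2014).

In this paper we require every listed gene to name at least one study, and we count the gene as an error if any named study is null. To our knowledge, finite-sample control of this error rate has not been obtained together with the slope of Fisher's method. We show that the two are compatible, and we quantify the loss beyond the slope.

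Section 2 defines the methods. Section 3 proves error control for a thresholded method and shows that the original weights can fail. Section 4 treats Bahadur optimality and recovery of the patterns, for fixed $K$. Section 5 finds the exact price of reliable weights when the p-values are independent with nonincreasing densities. Section 6 concludes.

## 2. Adaptively weighted Fisher's method and a thresholded version

Let $p_{gk}\in(0,1]$ be the p-value of gene $g\le G$ in study $k\in[K]=\{1,\dots,K\}$, with $K\ge2$. Let $A_g$ be the set of studies in which gene $g$ is non-null. Throughout we assume that:

- the $K$ vectors $p_{\cdot k}=(p_{1k},\dots,p_{Gk})$ are independent;
- $\Pr(p_{gk}\le u)\le u$ for all $u$ whenever $k\notin A_g$.

We identify a binary weight vector with its support $S$, and write $s=|S|$ and $\Pi_S=\prod_{k\in S}p_k$. Sums and minima over $S$ run over nonempty sets. Fisher's p-value for $S$ is $L_S=F_s(\Pi_S)$, where

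$$F_s(z)=z\sum_{j=0}^{s-1}\frac{\log^j(1/z)}{j!}$$

is the distribution function of a product of $s$ independent uniforms. We will use that

$$F_s(z)/z\ \text{ is nonincreasing},\qquad F_s(z)\sim \frac{z\log^{s-1}(1/z)}{(s-1)!}\quad(z\to0).\tag{1}$$

We write "vol" for Lebesgue measure on $(0,1]^K$, and $H_G=\sum_{i=1}^G1/i$.

A *step-up procedure* is given by regions $D_1\subset\dots\subset D_G$ of $(0,1]^K$. It computes

$$R=\max\{r:\#\{g:p_g\in D_r\}\ge r\},$$

with $R=0$ if there is no such $r$, and lists the $R$ genes with $p_g\in D_R$. The procedure of Benjamini and Hochberg (1995), abbreviated BH, applied at level $q$ to a combined p-value $P$, has $D_r=\{P\le qr/G\}$.

Each listed gene receives a nonempty set $\hat S_g$ of studies with weight one. The *false attribution rate* is

$$\mathrm{FAR}=E\left[\frac{\#\{g\text{ listed}:\hat S_g\not\subset A_g\}}{R\vee1}\right].$$

Let $V=\sum_{g\text{ listed}}|\hat S_g\setminus A_g|$ be the total number of false weights. Then $E[V/(R\vee1)]$ bounds the FAR, the FDR over genes, and the FDR over gene–study pairs.

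**The AW-Fisher procedure** applies BH to the exact p-value of $\min_SL_S$ and reports the minimizing set.

**The thresholded procedure** has parameters $q,\tau\in(0,1)$. It uses

$$U=\min_S\tau^{1-s}\Pi_S,\qquad D_r=\{U\le ar\},\qquad a=\frac q{KG}.\tag{2}$$

It reports $\hat S=\{k:p_k\le\tau\}$ if this set is nonempty, and otherwise one study with the smallest p-value. In both cases $\hat S$ attains the minimum in (2). When some $p_k\le\tau$, the statistic $U$ is equivalent to the soft-thresholded Fisher statistic of Zhang et al. (2020). Our contribution is the guarantee for its weights.

We record a standard leave-one-out identity.

**Lemma 1.** *Suppose the genes are independent. Let $R_g$ be the value of $R$ when gene $g$ is counted as belonging to every $D_r$. For any event $\mathcal E$ concerning gene $g$ alone,*

$$E\left[\frac{1\{g\text{ listed},\,\mathcal E\}}{R\vee1}\right]=\sum_{r=1}^G\Pr(R_g=r)\,\frac{\Pr(p_g\in D_r,\,\mathcal E)}r .$$

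*Proof.* We always have $R\le R_g$, with equality if $p_g\in D_{R_g}$. Hence $g$ is listed exactly when $p_g\in D_{R_g}$, and then $R=R_g$. Finally, $R_g$ is independent of gene $g$. ∎

## 3. Error control for the weight estimates

We call study $k$ *positively dependent* if $\Pr(p_{\cdot k}\in C\mid p_{gk}\le u)$ is nondecreasing in $u$ for every increasing set $C$ and every $g$ with $k\notin A_g$. This holds for independent genes, and under the PRDS condition of Benjamini and Yekutieli (2001). The next lemma is from Blanchard and Roquain (2008); we include its short proof.

**Lemma 2.** *Let $p$ be a null p-value in a study, let $R\in\{0,\dots,G\}$ be a nonincreasing function of that study's p-values, and let $c>0$. Then $E[1\{p\le cR\}/(R\vee1)]$ is at most $cH_G$. If the study is positively dependent, it is at most $c$.*

*Proof.* For the first bound, take expectations in

$$\frac{1\{p\le cR\}}{R\vee 1}\le\sum_{r=1}^{G-1}\frac{1\{p\le cr\}}{r(r+1)}+\frac{1\{p\le cG\}}G .$$

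For the second, omit those $r$ with $\Pr(p\le cr)=0$. The expectation is at most

$$c\sum_r\Pr(R=r\mid p\le cr)\le c\sum_r\big\{\Pr(R\ge r\mid p\le cr)-\Pr(R\ge r+1\mid p\le c(r+1))\big\}\le c,$$

because $\{R\ge r+1\}$ is a decreasing set. ∎

We now prove the main theorem.

**Theorem 1.** *Let the studies be independent, with valid null p-values. If each study is positively dependent, the thresholded procedure satisfies, for all $G$ and $K$,*

$$\mathrm{FAR}\le E\left[\frac V{R\vee1}\right]\le q+K\tau H_G .$$

*Under arbitrary dependence within studies, the bound holds after multiplication by $H_G$.*

Thus $\tau=\varepsilon/(KH_G)$ gives $\mathrm{FAR}\le q+\varepsilon$ under positive dependence. A study can then receive weight one with a p-value of order $1/\log G$, although that p-value helped to select the gene from $G$ candidates.

*Proof.* Fix a study $k$. Let $u_g$ be the statistic (2) of gene $g$ computed without study $k$, and let

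$$i_g=\#\{h:u_h\le u_g\}$$

be its rank. These numbers depend only on the other studies. Also $U_g\le u_g$ and $\sum_g1/i_g\le H_G$. We claim that, for every data set,

$$g\text{ listed and }k\in\hat S_g\quad\Longrightarrow\quad p_{gk}\le c_gR,\qquad c_g=\max(a,\tau/i_g).\tag{3}$$

If $\hat S_g=\{k\}$, then $p_{gk}=U_g\le aR$, as required.

Otherwise $p_{gk}\le\tau$, and the set $\hat S_g\setminus\{k\}$ attains the minimum defining $u_g$. Hence $U_g=u_gp_{gk}/\tau$. There are two cases.

- If $i_g\le R$, then $p_{gk}\le\tau\le\tau R/i_g$.
- If $i_g>R$, then $u_g>ai_g$. Indeed, if $u_g\le ai_g$, at least $i_g$ genes would have $U_h\le u_h\le ai_g$, contradicting the maximality of $R$. Therefore

$$p_{gk}=\frac{\tau U_g}{u_g}\le\frac{\tau aR}{ai_g}=\frac{\tau R}{i_g}.$$

This proves (3).

Now condition on all studies except $k$. The numbers $c_g$ become constants, the law of study $k$ is unchanged, and $R$ is nonincreasing in its p-values. Under positive dependence, (3) and Lemma 2 show that study $k$ contributes at most

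$$\sum_gc_g\le Ga+\tau H_G=q/K+\tau H_G$$

to $E[V/(R\vee1)]$. Under arbitrary dependence it contributes at most $H_G$ times this. Sum over $k$. ∎

Weighting hypotheses by independent information is a known device (Genovese, Roeder and Wasserman, 2006). The content of (3) is that one step-up pass through the combined statistics obeys such a weighting in all $K$ studies at once.

We next show that the original weights have no such guarantee, and that the order $1/\log G$ of $\tau$ cannot be increased.

Let $f$ be a bounded nonincreasing density on $(0,1)$. In the *model* $(f,\rho)$ the genes are independent. Each is non-null in study 1 with probability $\rho$, and its p-value there then has density $f$. All other p-values are null and uniform.

The two-sided $t$-test has such an $f$, since the ratio of the noncentral to the central $F$ density is increasing and bounded. For this test $f(0+)\to\infty$ as the effect grows, or as the sample size grows with a fixed nonzero effect.

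We need two estimates. For $k\in S$, fixed $c\in(0,1)$ and $T\ne S$, as $\ell\to0$,

$$\mathrm{vol}\{L_S\le\ell,\ p_k>c\}=o(\ell),\qquad\mathrm{vol}\{L_S\le\ell,\ L_T\le\ell\}=o(\ell).\tag{4}$$

For $s=1$ the first set is eventually empty. For $s\ge2$ its volume is at most $F_{s-1}(F_s^{-1}(\ell)/c)$, which is $o(\ell)$ by (1). For the second estimate we may assume that there is $k\in S\setminus T$. Splitting at $p_k=c$ bounds the volume by $o(\ell)+c\ell$, and $c$ is arbitrary.

**Lemma 3.** *For each $G$, consider a step-up procedure with $D_r=\bigcup_S\{L_S\le\ell_S(r)\}$. Suppose that $\hat S$ depends only on the gene's own p-values, and that $p\in D_r$ and $\hat S=\{1\}$ imply $p_1\le\ell_{\{1\}}(r)$. Suppose there are constants $m_S>0$, with $M=\sum_Sm_S<1$, such that:*

1. *$G\ell_S(r)/r\to m_S$ for each fixed $r$;*
2. *for each $\eta>0$ there is $\zeta>0$ such that $G\ell_S(r)/r\le m_S+\eta$ for all $r\le\zeta G$ and all large $G$;*
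3. *$\limsup_G\max_rG\,\mathrm{vol}(D_r)/r\le M$.*

*Put $M_1=\sum_{S\ni1}m_S$, and let $\delta>0$. For every $f$ with $f(0+)$ sufficiently large, there is $\rho$ such that, in the model $(f,\rho)$,*

$$\liminf_{G\to\infty}\mathrm{FAR}\ge1-m_{\{1\}}/M_1-\delta.$$

*Proof.* Fix $M<\nu<\nu'<1$ and put $\varphi=f(0+)$. Define $\rho$ by $\rho(\varphi-1)M_1=\nu-M$. The density $1-\rho+\rho f(p_1)$ of a gene's p-values is at most

$$\kappa=1+(\nu-M)/M_1,$$

and tends to $\kappa$ as $p_1\to0$. Hence $\mu(r)=\Pr(p\in D_r)$ satisfies

$$\mu(r)\le\sum_{S\not\ni1}\ell_S(r)+\kappa\sum_{S\ni1}\ell_S(r),\qquad\text{and}\qquad\sum_{S\not\ni1}m_S+\kappa M_1=\nu.\tag{5}$$

By condition 2, for large $G$ we have $G\mu(r)\le\nu'r$ for all $r\le\zeta G$, with $\zeta$ not depending on $f$. For $r>\zeta G$, condition 3 gives

$$G\mu(r)/r\le G\{\mathrm{vol}(D_r)+\rho\}/r\le M+o(1)+\rho/\zeta .$$

This is also at most $\nu'$ once $\varphi$ and $G$ are large. The variable $R_1$ of Lemma 1 therefore satisfies

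$$\Pr(R_1\ge j)\le\sum_{r=j}^G\Pr\{\mathrm{Bin}(G-1,\nu'r/G)\ge r-1\}.$$

Chernoff's inequality shows that the terms decay geometrically in $r$, uniformly in $G$. So $R_1$ is bounded in probability.

For fixed $r$, the estimates (4) show that the union bound in (5) is asymptotically exact. Thus $G\mu(r)/r\to\nu$. A gene in $D_r$ has no false weight only if it is non-null and $\hat S=\{1\}$. This event has probability at most $\rho\varphi\,\ell_{\{1\}}(r)$. By Lemma 1 and the boundedness of $R_1$,

$$\liminf\mathrm{FAR}\ge\nu-\rho\varphi\,m_{\{1\}}\ge\nu-\frac{\varphi}{\varphi-1}\,\frac{m_{\{1\}}}{M_1}.$$

Choose $\nu$ near one, and then $\varphi$ large. ∎

**Theorem 2.** *Fix $K$, $q\in(0,1)$ and $\delta>0$. In each case below, for every bounded nonincreasing density $f$ with $f(0+)$ sufficiently large, the stated bound holds in the model $(f,\rho)$ for some $\rho$.*

*(a) The AW-Fisher procedure at level $q$ has*

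$$\liminf_{G\to\infty}\mathrm{FAR}\ge1-2^{1-K}-\delta .$$

*(b) If $\tau\log G\to\theta\in(0,\infty)$ and $q\sum_{s=1}^K\binom Ks\theta^{s-1}/(s-1)!<K$, the thresholded procedure has*

$$\liminf_{G\to\infty}\mathrm{FAR}\ge\frac{(K-1)\theta}{1+(K-1)\theta}-\delta .$$

*Proof.* (a) Here $\ell_S(r)$ is the number $\ell$ for which $\mathrm{vol}\{\min_SL_S\le\ell\}=qr/G$. By (4), this volume is asymptotic to $(2^K-1)\ell$ as $\ell\to0$. Lemma 3 applies with $m_S=q/(2^K-1)$, and $m_{\{1\}}/M_1=2^{1-K}$.

(b) Here $\ell_S(r)=F_s(ar\tau^{s-1})$. By (1), condition 1 holds with $m_S=(q/K)\theta^{s-1}/(s-1)!$. Also $\ell_S(r)\le r\ell_S(1)$, which gives conditions 2 and 3. Finally, $M_1\ge\{1+(K-1)\theta\}m_{\{1\}}$. ∎

With three studies, the FAR of the original procedure can thus approach 75% while its FDR is at most 1%. This is a worst-case statement, obtained with rare signals and a list of bounded size. It does not contradict consistency, since $G$ grows here while the sample sizes are fixed.

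For small $\theta$ and $q\ll\theta$, part (b) matches Theorem 1 up to the factor $K/(K-1)$.

## 4. The asymptotic Bahadur optimality of the thresholded method

Let $K$ be fixed and let $n$ be the average sample size. A p-value has exact slope $c_k$ if $-(2/n)\log p_k\to c_k$ in probability. We absorb the sample proportions into $c_k$, so Fisher's method has slope $\sum_kc_k$.

**Proposition 1.** *(a) The exact p-value of $U$ lies between $\Pi_{[K]}$ and $\tau^{1-K}L_{[K]}$. Hence, if the studies have exact slopes and $\log(1/\tau)=o(n)$, the test is ABO.*

*(b) Let $P$ be any combined p-value that is nondecreasing in each argument and valid for independent uniforms. On every data set, the thresholded list contains the BH list of $P$ at level $q\tau^{K-1}/K$.*

*Proof.* For such a $P$, the box $\prod_k(0,p_k]$ lies in $\{P\le P(p)\}$. Validity gives $\Pi_{[K]}\le P(p)$. This applies in particular to the exact p-value of $U$.

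From (2), $\Pi_{[K]}\le U\le\tau^{1-K}\Pi_{[K]}$. Hence $\mathrm{vol}\{U\le u\}\le F_K(u)$, and (1) gives $F_K(U)\le\tau^{1-K}L_{[K]}$. This proves (a).

For (b), if $P\le q\tau^{K-1}r/(KG)$, then $U\le\tau^{1-K}P\le ar$. Enlarging all regions of a step-up procedure enlarges its list. ∎

For $\tau=\varepsilon/(KH_G)$ with $\varepsilon$ fixed, the condition in (a) holds when $\log\log G=o(n)$.

We now compare with all procedures, including those that use the raw data. Put $\hat S_g=\emptyset$ for unlisted genes, and let

$$\Delta=\#\{g:\hat S_g\ne A_g\}.$$

This counts false genes, missed genes, and genes with any incorrect weight.

**Theorem 3.** *Let $n\to\infty$ with $K$ fixed. Let $G$ and $N\ge1$ depend on $n$, with $\log H_G=o(n)$ and $(2/n)\log(G/N)\to\beta$.*

*(a) Suppose there are $N$ non-null genes. Suppose there are numbers $c_{gk}\ge c_0>0$ such that $\sum_{k\in A_g}c_{gk}\ge c$ for each non-null gene, and that for every $\delta>0$,*

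$$\max_g\max_{k\in A_g}\Pr\{-(2/n)\log p_{gk}<c_{gk}-\delta\}\to0 .$$

*If $c>\beta$, the thresholded procedure with $q=1/(nH_G)$ and $\tau=q/(KH_G)$ has $\Delta=o_P(N)$. This holds under arbitrary dependence within studies.*

*(b) Suppose the genes are independent and identically distributed, each non-null with probability $N/G$, and $N\to\infty$. Let $\Lambda$ be the likelihood ratio of non-null to null for a gene's raw data, and suppose that $(2/n)\log\Lambda\to c$ in probability for a non-null gene. If $0\le c<\beta$, no procedure classifies all but $o_P(N)$ genes correctly as null or non-null.*

*Proof.* (a) Choose $0<\delta<\min\{c_0,(c-\beta)/K\}$. Call a non-null gene *good* if $p_{gk}\le e^{-n(c_{gk}-\delta)/2}$ for all $k\in A_g$. By Markov's inequality, all but $o_P(N)$ non-null genes are good.

We have $\log(1/\tau)=o(n)$ and $\log(aN)=-n\beta/2+o(n)$. So for large $n$ every good gene has $\hat S_g\supset A_g$ if listed, and

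$$U_g\le\tau^{1-K}e^{-n(c-K\delta)/2}\le aN/2 .$$

With probability tending to one there are at least $N/2$ good genes. Then $R\ge N/2$, and every good gene is listed.

Theorem 1 gives $E[V/(R\vee1)]\le2/n$. Since $R\le N+V$, it follows that $V=o_P(N)$. On the event just described, each gene counted by $\Delta$ either is a non-null gene that is not good, or contributes to $V$. Hence $\Delta=o_P(N)$.

(b) Put $\rho=N/G$, and let $f_0,f_1$ be the null and non-null densities of a gene's data. The other genes carry no information about this gene. So any rule misclassifies it with probability at least

$$\int\min\{(1-\rho)f_0,\rho f_1\}\ge\rho\,{\Pr}_{f_1}\{\Lambda\le(1-\rho)/\rho\}=\rho\{1-o(1)\}.$$

Every procedure therefore makes at least $N\{1-o(1)\}$ errors in expectation.

Suppose some procedure makes $o_P(N)$ errors. The number $N'$ of non-null genes satisfies $N'/N\to1$ in $L^2$. Modify the procedure to list nothing whenever its list exceeds $2N$ genes. This changes it with probability tending to zero, and it now makes at most $2N+N'$ errors. By uniform integrability its expected number of errors is $o(N)$, a contradiction. ∎

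**The normal model.** Suppose that study $k$ gives a two-sided $z$-test. Its statistic has mean $\sqrt{nc_k}$ for non-null genes, with $c_k\ge0$ not all zero, and mean zero otherwise. In the setting of (b), both parts apply with $c=\sum_kc_k$, part (a) conditionally on the set of non-null genes. Detecting the genes and recovering their patterns therefore have the same threshold, $\sum_kc_k=\beta$.

Compare a procedure that names a study only if $p_{gk}\le R/G$. Examples are BH on all $GK$ p-values, and the Benjamini–Bogomolov procedure with Bonferroni or BH within genes. If it has $\Delta=o_P(N)$, then $R\le2N$ with probability tending to one. A study with $0<c_k<\beta$ has $p_{gk}\le2N/G$ for only $o_P(N)$ non-null genes. Such a procedure thus needs every positive $c_k$ to be at least $\beta$. With $K$ equal effects it needs, to first order, at least $K$ times as many samples.

## 5. The exact price of reliable weights

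Exact slopes ignore constant factors. We now determine the constant factor by which reliable weights must cost significance.

In this section, the p-values of a gene are independent. They are uniform for $k\notin A$ and have arbitrary nonincreasing densities for $k\in A$. A *test with weights* at level $\alpha$ consists of a rejection region $D_\alpha$ and a nonempty set $\hat S(p)$ for each $p\in D_\alpha$. The set may depend on $\alpha$. For $\varepsilon\in(0,1)$, call the test *$\varepsilon$-reliable* if, for all $A$ and all such densities,

$$\Pr(D_\alpha,\ \hat S\not\subset A)\le(1-\varepsilon)\alpha+\varepsilon\Pr(D_\alpha).\tag{6}$$

For $A=\emptyset$ this says that the size is at most $\alpha$. When the power is much larger than $\alpha$, it says that a significant result names a null study with probability at most about $\varepsilon$.

For a family of such tests, indexed by $\alpha\in(0,1)$, we make two definitions.

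- The family is *complete* if, for every $\delta>0$ and all small $\alpha$, every $p\in D_\alpha\cap[\alpha^2,1]^K$ has $\hat S(p)\supset\{k:p_k\le\alpha^\delta\}$. That is, strongly significant studies receive weight one.
- Its *price* is the infimum of the $\gamma$ such that, for every $\delta>0$ and all small $\alpha$,

$$D_\alpha\supset\{p\in(0,\alpha^\delta]^K:L_{[K]}\le\alpha/\gamma\}.\tag{7}$$

The price is the factor lost relative to Fisher's p-value when all studies carry signal. For the AW-Fisher test it is at most $2^K-1$.

Put $\lambda=(1-\varepsilon)/\varepsilon$, and define

$$b_0=1,\qquad b_m=\lambda\sum_{i<m}\binom mib_i,\qquad B_K=\sum_Sb_{K-s}=\frac{b_K}\lambda .$$

The recursion counts ordered partitions of an $m$-set with weight $\lambda$ per block. So $b_m$ is the ordered Bell polynomial, and in terms of Stirling numbers of the second kind,

$$B_K=\sum_{j=1}^Kj!\,{K\brace j}\lambda^{j-1}.$$

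For example, $B_2=1+2\lambda$ and $B_3=1+6\lambda+6\lambda^2$. As $\varepsilon\to0$, $B_K\sim K!\,\varepsilon^{1-K}$.

The numbers $\pi_S=b_{K-s}/B_K$ satisfy

$$\sum_S\pi_S=1,\qquad\sum_{T\supsetneq S}\pi_T\le\pi_S/\lambda .\tag{8}$$

Choose $\omega\in(0,1)$ with $\omega/(1-\omega)\le\min_{1\le m<K}b_{m-1}/b_m$, and put $\nu_S=\omega^s(1-\omega)^{K-s}$. Let $\hat S=\{k:p_k\le\omega\}$. Set $P=1$ if $\hat S$ is empty, and otherwise

$$P=\min\left\{1,\ \frac{\nu_S}{\pi_S}\,F_s(\Pi_S/\omega^s)\right\}\qquad\text{with }S=\hat S.\tag{9}$$

The factor $F_s(\Pi_S/\omega^s)$ is the conditional Fisher p-value of Zhao, Small and Su (2019); see also Sood (2024). The multipliers $\nu_S/\pi_S$ are chosen to attain the lower bound below.

**Theorem 4.** *Fix $K$ and $\varepsilon$, and consider independent p-values with uniform nulls and nonincreasing alternative densities.*

*(a) The tests $D_\alpha=\{P\le\alpha\}$ from (9) are $\varepsilon$-reliable at every level. They form a complete family with price $B_K$. If the genes are independent, BH at level $q$ applied to $P$ has $\mathrm{FAR}\le(1-\varepsilon)q+\varepsilon$ for every $G$.*

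*(b) Every complete family of $\varepsilon$-reliable tests has price at least $B_K$.*

*(c) If $\varepsilon<1/K$, every family of $\varepsilon$-reliable tests, complete or not, has price at least $\prod_{j=2}^K(1/\varepsilon-j)$.*

*Proof.* Write $W=\Pr(D_\alpha,\hat S\not\subset A)$ and $C=\Pr(D_\alpha,\hat S\subset A)$. Then (6) is equivalent to

$$W\le\alpha+C/\lambda.\tag{10}$$

(a) On $\{\hat S=S\}$ the test rejects when $F_s(\Pi_S/\omega^s)\le v_S$, where $v_S=\alpha\pi_S/\nu_S$. By the choice of $\omega$, we have $v_T\ge v_S$ whenever $T\supset S$.

First let $T\cap A=\emptyset$. Then $\Pr(\hat S=T)\le\nu_T$, and given $\hat S=T$ the conditional Fisher p-value is uniform. So $\Pr(D_\alpha,\hat S=T)\le\alpha\pi_T$. These sets contribute at most $\alpha$ to $W$.

Next let $S=T\cap A$ be nonempty and different from $T$. We show that

$$\Pr(D_\alpha,\hat S=T)\le\frac{\pi_T}{\pi_S}\Pr(D_\alpha,\hat S=S).\tag{11}$$

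Condition on $\hat S\cap A=S$, and put $Z=\Pi_S/\omega^s$. Each $p_k/\omega$, $k\in S$, has a nonincreasing density, so it is a scale mixture of uniforms. Thus the law of $Z$ is a mixture, over $y\in(0,1]$, of the laws of $y$ times a product of $s$ uniforms. Relative to the case $y=1$, such a law has density

$$\frac1y\left\{1-\frac{\log(1/y)}{\log(1/z)}\right\}^{s-1}1\{z<y\},$$

which is nonincreasing in $z$. Hence $F_s(Z)$ has a nonincreasing density, and is a mixture of uniforms on intervals $(0,u)$.

In the component indexed by $u$, the variable $Z$ has its null law conditioned on the event $\{F_s(Z)\le u\}$, whose null probability is $u$. Given $\hat S=S$, the test rejects with probability $\min(v_S,u)/u$. Given $\hat S=T$, the additional factors $p_k/\omega$ are independent uniforms. Rejection is then an event of null probability at most $v_T$, so its probability is at most

$$\frac{\min(v_T,u)}u\le\frac{v_T}{v_S}\cdot\frac{\min(v_S,u)}u .$$

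Average over $u$ and use $\Pr(\hat S=T)=(\nu_T/\nu_S)\Pr(\hat S=S)$. This proves (11). Summing (11) and using (8) gives (10).

Completeness holds as soon as $\alpha^\delta\le\omega$. When all $p_k\le\omega$, (1) gives $P\le B_KL_{[K]}$. So the price is at most $B_K$, and equality will follow from (b). Finally, apply (6) at the levels $qr/G$ in Lemma 1, and sum over genes:

$$\mathrm{FAR}\le(1-\varepsilon)q+\varepsilon\sum_gE\left[\frac{1\{g\text{ listed}\}}{R\vee1}\right]\le(1-\varepsilon)q+\varepsilon .$$

(b) Suppose (7) holds, fix $0<\delta<1/K$, and let $\alpha\to0$. Define

$$T(p)=\{k:p_k\le\alpha^\delta\},\qquad x_T=\alpha^{-1}\mathrm{vol}\{p\in D_\alpha:T(p)=T\}.$$

The size condition gives $\sum_Tx_T\le1$. Put $z=F_K^{-1}(\alpha/\gamma)$, so that $\log(1/z)\sim\log(1/\alpha)$. By (7) and (1),

$$x_{[K]}\ge\alpha^{K\delta-1}F_K(z\alpha^{-K\delta})\longrightarrow(1-K\delta)^{K-1}/\gamma.\tag{12}$$

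For nonempty $A$, take the non-null p-values uniform on $(0,\alpha^\delta)$. The probability of any event is then $\alpha^{-\delta|A|}$ times the volume of its intersection with $\{T(p)\supset A\}$.

By completeness, $\hat S(p)\supset T(p)$ on $D_\alpha$, outside a set of volume at most $K\alpha^2$. Apart from this set, every rejected point with $T(p)\supsetneq A$ has a false weight. Multiplying (10) by $\lambda\alpha^{\delta|A|-1}$ gives

$$x_A\ge\lambda\sum_{T\supsetneq A}x_T-o(1).$$

Downward induction on $|A|$, using the recursion for $b_m$, yields $x_A\ge b_{K-|A|}x_{[K]}-o(1)$. Summing over nonempty $A$ gives $1\ge B_Kx_{[K]}-o(1)$. Apply (12) and let $\delta\to0$ to obtain $\gamma\ge B_K$.

(c) Keep this notation and put $X_s=\sum_{|T|=s}x_T$. The bound (12) did not use completeness. Fix $1\le j<K$, and sum (6) over the alternatives above with $|A|=j$.

A rejected point with $|T(p)|=s\ge j$ belongs to the support of $\binom sj$ of them. It names some study, and at least $\binom{s-1}j$ of these sets $A$ omit that study. Hence

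$$\sum_{s\ge j}\left\{\binom{s-1}j-\varepsilon\binom sj\right\}X_s\le o(1).$$

The coefficient of $X_s$ equals $\binom sj(1-j/s-\varepsilon)$, which is positive for $s>j$ because $\varepsilon<1/K$. Keeping only $s=j$ and $s=j+1$ gives

$$X_j\ge\{1/\varepsilon-(j+1)\}X_{j+1}-o(1).$$

Iterate, use $X_1\le1$ and (12), and let $\delta\to0$. ∎

Thus, as $\varepsilon\to0$, reliably naming even one study costs at least $\{1-o(1)\}\varepsilon^{1-K}$. Reliably naming all strongly significant studies costs exactly $B_K$.

## 6. Conclusion

Consistency of the AW-Fisher weights does not ensure that the categories on a genome-wide list are correct. For independent studies, thresholding at order $1/\log G$ gives finite-sample control under positive dependence between genes, and a further logarithmic correction covers arbitrary dependence. Under the conditions of Section 4 this costs nothing in exact slope. Under the conditions of Section 5 a constant factor must be lost, and its value is $B_K$.

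For a sense of scale, take $G=10^6$, $K=5$ and $q=\varepsilon=0.025$ in Theorem 1, so that $\tau\approx3.5\times10^{-4}$. On a list of 50 genes, a gene with five p-values of $8\times10^{-5}$ is listed with all five weights equal to one. The threshold $0.05R/G$ would require $2.5\times10^{-6}$ in each study. These figures come from the formulas; we have not carried out a simulation study.

The guarantees have three limitations. The FAR concerns weights equal to one, and a zero weight does not certify a zero effect. It is an average over the whole list, so a rare category may contain a larger share of errors. Finally, the price grows quickly with $K$, so the methods are best suited to a small number of studies.
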